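# OR-PCA Can Need Exponentially Many Samples: A Sharp Bound in Rank One

Claude

*Autonomous unpublished manuscript*

## Abstract

The online robust PCA algorithm (OR-PCA) of Feng, Xu and Yan was proposed as a streaming substitute for principal component pursuit (PCP), with an asymptotic analysis. We show that it has no finite-sample guarantee comparable to that of PCP. Our example is an i.i.d. binary stream in $\mathbb R^p$. Its signal has rank one and coherence $\mu\in[\log^{10}p,\ p/\log^{10}p]$, and a fixed fraction $\rho<1/2$ of the entries outside the signal's support are corrupted. PCP recovers the signal exactly from $O(\mu)$ samples. OR-PCA, run with the correct rank from a Gaussian start, needs

$$\exp\Big((1-o(1))\,\frac{\rho}{1-\rho}\,\theta\sqrt{\mu}\Big)$$

samples to reach expressed variance $\sin^2\theta$. This holds for every threshold schedule, even an adaptive one, provided that the initial parameters lie between $e^{-\mu^{1/4}}$ and $e^{\mu^{1/4}}$. A fixed tuning attains the constant in the exponent, and forgetting old samples makes the cost on this stream polynomial. On related streams of bounded coherence, every fixed tuning has error $\Omega(1/\log(pt))$ after $t$ samples.

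## 1 Introduction

PCP separates a low-rank matrix from sparse errors by convex programming (Candès et al., 2011). OR-PCA (Feng et al., 2013) approaches the same task one column at a time. It fits each sample to the current basis, removes the residual in excess of a threshold $\lambda_2$, and refits the basis to all the cleaned samples. Its analysis concerns the limit $t\to\infty$. We ask whether some tuning lets OR-PCA recover, from polynomially many samples, what PCP recovers.

The answer is no, already in rank one. Consider a small bright object on a dark background, observed under salt noise. If the threshold is large, the basis absorbs the noise. If it is small, the basis barely moves. One might hope to escape by starting with a large threshold and lowering it. We prove that this does not help, and determine the best possible sample complexity up to a factor $1+o(1)$ in the exponent. At coherence $p/\log^{10}p$, PCP needs $o(p)$ samples and OR-PCA needs $\exp(\Omega(\sqrt p/\log^5p))$.

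The proof compares a signal coordinate with the *average* background coordinate. A corrupted entry pushes the basis in the same way as a signal entry, so the threshold cancels from a suitable difference of the two. What remains limits the angular speed of the basis to about $(1-\rho)/(\rho\sqrt\mu)$ per unit of $\log t$.

The main theorems concern a one-column basis with a Gaussian start. A corollary treats higher rank from a structured start.

## 2 Related Work

OR-PCA adapts the online factorization method of Mairal et al. (2010). Related schemes by Shen et al. (2014) and Zhao & Tan (2016) also come with asymptotic guarantees. Rates for stochastic majorization-minimization were obtained by Mairal (2013) for convex objectives and by Lyu (2022) for nonconvex ones. The latter bound a stationarity measure under suitable averaging weights, and do not concern recovery of a planted subspace. Jayalal et al. (2024) document experimentally that OR-PCA is sensitive to tuning. Lois & Vaswani (2015) prove recovery for a different online algorithm, given an accurate initial subspace. We know of no earlier sample complexity bound, upper or lower, for recovery by OR-PCA.

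The closest negative results concern step sizes. Nemirovski et al. (2009) show that a badly scaled $1/t$ step can make stochastic approximation very slow, and Drori & Teboulle (2014) use Huber functions as hard instances for gradient descent. Theorem 3 uses the familiar fact that bounded gradients and $1/t$ steps allow only logarithmic travel. That fact does not exclude a larger or varying threshold, and excluding these is the content of Theorem 1.

For ordinary PCA on i.i.d. data, a well-tuned Oja iteration has a polynomial rate (Balsubramani et al., 2013). A recent linear regret bound for that iteration (arXiv:2612.14446) uses adversarial sequences. Our streams are i.i.d.

We also use the standard equivalence between an $\ell_1$-penalized error and the Huber loss (see She & Owen, 2011), and the dual certificate criterion of Candès et al. (2011). Forgetting and warm-started accumulators were both suggested by Mairal et al. (2010).

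## 3 Algorithm and Data Model

Fix $\rho\in(0,1/2)$. Partition the coordinates into sets $I$ and $J$ of sizes $m$ and $q\ge p/2$, with $\rho q$ an integer. The signal $\mathbf u$ vanishes on $J$ and has entries in $[1,2]$ on $I$. Its coherence is $\mu=p\|\mathbf u\|_\infty^2/\|\mathbf u\|^2$. The samples are

$$\mathbf z_t=\mathbf u+\mathbf 1_{\Omega_t},\tag{3.1}$$

where the $\Omega_t$ are independent uniform subsets of $J$ of size $\rho q$.

---

**Algorithm 3.1** One-column OR-PCA with a schedule

**Input:** $L_0\in\mathbb R^p$ and $\lambda_1>0$. Set $A_0=\lambda_1$ and $B_0=\mathbf 0$.

**for** $t=1,2,\dots$ **do**

$$(r_t,\mathbf e_t)\leftarrow\arg\min_{r,\mathbf e}\ \tfrac12\|\mathbf z_t-rL_{t-1}-\mathbf e\|^2+\tfrac{\lambda_1}2r^2+\lambda_{2,t}\|\mathbf e\|_1,$$

$$A_t\leftarrow A_{t-1}+\nu_tr_t^2,\qquad B_t\leftarrow B_{t-1}+\nu_tr_t(\mathbf z_t-\mathbf e_t),\qquad L_t\leftarrow B_t/A_t.$$

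**end for**

---

The algorithm of Feng et al. is the case $\nu_t=1$, $\lambda_{2,t}=\lambda_2$. With one column, their coordinate descent update of the basis is exact. Changing the sign of a sample does not change $L_t$, so (3.1) can also be given mean zero.

We take $L_0\sim N(0,\sigma^2\mathrm{Id})$, independent of the stream. The positive numbers $\sigma,\lambda_1,\lambda_{2,1}$ are deterministic, and $\nu_1=1$. A *schedule* chooses $\lambda_{2,t}>0$ and $\nu_t\ge1$, for $t\ge2$, as arbitrary functions of $L_0,\mathbf z_1,\dots,\mathbf z_t$. Increasing weights represent forgetting. Define

$$W_t=\sum_{s\le t}\nu_s,\qquad \mathrm{EV}_t=\frac{\langle L_t,\mathbf u\rangle^2}{\|L_t\|^2\|\mathbf u\|^2},\qquad T(\theta)=\inf\{t\ge1:\mathrm{EV}_t\ge\sin^2\theta\}.$$

For the original equal weights, $W_t=t$.

The target $\theta\in(0,\pi/2)$ is fixed, and constants $c,C>0$ may depend on $\rho$ and $\theta$. All limits are as $p\to\infty$, uniformly in $t$ and in the schedule. "With high probability" means with probability $1-o(1)$.

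## 4 Main Results

**Theorem 1** [Lower bound for every schedule] Let $\mathbf u=\mathbf 1_I$ and $\log^{10}p\le\mu\le p/\log^{10}p$. Suppose that $\sigma,\lambda_1,\lambda_{2,1}\in[e^{-\mu^{1/4}},e^{\mu^{1/4}}]$. For every schedule, with high probability,

$$\log W_{T(\theta)}\ \ge\ (1-o(1))\,\frac{\rho}{1-\rho}\,\theta\sqrt\mu .$$

The permitted range contains every fixed power of $p$, including the default $\lambda_1=\lambda_2=p^{-1/2}$. Later thresholds are unrestricted.

**Theorem 2** [The bound is attained] On the stream of Theorem 1, take $\sigma=1$, $\lambda_1=p^{-5}$ and $\lambda_{2,t}=p^{-1}$. Let the weights be deterministic, with $\nu_t=1$ for $t\le t_0=p^{20}$ and $1\le\nu_t\le W_t/t_0$ afterwards. With high probability,

$$\log W_{T(\theta)}=(1+o(1))\,\frac{\rho}{1-\rho}\,\theta\sqrt\mu .$$

Equal weights satisfy the hypothesis, so Theorem 1 is sharp for the original algorithm. Constant forgetting after time $t_0$, namely $\nu_t=W_t/t_0$, also satisfies it and gives $T(\theta)\le p^{21}$. The exponential cost on this stream therefore comes from equal weighting. We have not optimized the power of $p$.

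**Theorem 3** [Logarithmic rate at bounded coherence] Let $m=p/2$, so that $\mu\le8$. Suppose that $\mathbf u/\|\mathbf u\|$ is at distance at least a fixed $\delta>0$ from the line $\mathbb R\mathbf 1_I$. Use equal weights, a constant threshold $\lambda_2$, and any $\sigma,\lambda_1,\lambda_2>0$. With high probability,

$$\sqrt{1-\mathrm{EV}_t}\ \ge\ \frac{c\,\delta}{\log(pt)}\qquad\text{for all }t\ge1.$$

**Theorem 4** [Batch recovery] Let $Z=[\mathbf z_1,\dots,\mathbf z_n]$ follow (3.1), with $\max(\mu,C\log p)<n\le cp$. With high probability, $\mathbf u\mathbf 1^T$ is the unique minimizer of $\|X\|_*+p^{-1/2}\|Z-X\|_1$.

Thus $O(\log p)$ samples give exact batch recovery in Theorem 3, while OR-PCA needs at least $e^{c\delta/\epsilon}/p$ samples for error $\epsilon$.

## 5 Proof of Lemma 1

Let $\psi_t$ clip each coordinate to $[-\lambda_{2,t},\lambda_{2,t}]$. Write $\mathbf x_t=r_tL_{t-1}$ for the fit and $\mathbf y_t=\mathbf z_t-\mathbf e_t$ for the cleaned sample. Minimizing over $\mathbf e$ gives

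$$\mathbf w_t\triangleq\mathbf y_t-\mathbf x_t=\psi_t(\mathbf z_t-\mathbf x_t).$$

In particular, each entry of $\mathbf y_t$ lies between those of $\mathbf x_t$ and $\mathbf z_t$. The coefficient $r_t$ is the zero of

$$\Gamma_t(r)=\langle L_{t-1},\psi_t(\mathbf z_t-rL_{t-1})\rangle-\lambda_1r,$$

which is strictly decreasing and $(\lambda_1+\|L_{t-1}\|^2)$-Lipschitz. Put

$$R_t=\|L_t\|,\quad Q_t=A_tR_t^2,\quad g_t=\frac{\nu_tr_t}{A_t},\quad h_t=g_tr_t\in[0,1),\quad H_t=\sum_{s=2}^th_s,$$

and define $F_{t,a}(v)=v+g_t\psi_t(a-r_tv)$.

**Lemma 1** [Structure of one step] Assume $L_1\ne\mathbf 0$. For $t\ge2$:

1. $L_t=L_{t-1}+g_t\mathbf w_t$ and $R_t^2=R_{t-1}^2+2\lambda_1h_t+g_t^2\|\mathbf w_t\|^2\ge R_{t-1}^2$.
2. $L_{t,j}=F_{t,z_{t,j}}(L_{t-1,j})$. The function $F_{t,a}(v)-v$ is nonincreasing and $h_t$-Lipschitz, so $F_{t,a}$ is nondecreasing and 1-Lipschitz.
3. $\|\mathbf x_t\|_1,\|\mathbf y_t\|_1\le6p$. This also holds for $t=1$.
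4. $Q_{t-1}+\nu_t\|\mathbf x_t\|^2=Q_{t-1}/(1-h_t)\le Q_t\le Q_{t-1}+36p^2\nu_t$. Hence $H_t\le\log(Q_t/Q_1)$ and $Q_t\le36p^2W_t$.

*Proof.*

**Proof of the first two claims.** Substitute $B_{t-1}=A_{t-1}L_{t-1}$ and $\mathbf y_t=r_tL_{t-1}+\mathbf w_t$ into the update. For the norm identity, use $\langle L_{t-1},\mathbf w_t\rangle=\lambda_1r_t$. Difference quotients of $\psi_t$ lie in $[0,1]$, so those of $F_{t,a}(v)-v$ lie in $[-h_t,0]$.

**Proof of the third claim.** Let $\chi(v)=\int_0^v\psi_t$ be the Huber loss. Comparing $r_t$ with $r=0$ gives $\sum_j\chi(z_{t,j}-x_{t,j})\le p\chi(2)$. By convexity, $\chi(v)\ge|v|\chi(2)/2$ for $|v|\ge2$. Hence $\|\mathbf z_t-\mathbf x_t\|_1\le4p$, and the claim follows from $\|\mathbf z_t\|_1\le2p$.

**Proof of the fourth claim.** The first two expressions both equal $A_tR_{t-1}^2$, which is at most $Q_t$. Since $Q_t=\|B_t\|^2/A_t$, the Cauchy–Schwarz inequality gives $Q_t\le Q_{t-1}+\nu_t\|\mathbf y_t\|^2$ and $Q_1\le\|\mathbf y_1\|^2$. Finally, $h_t\le-\log(1-h_t)$. $\square$

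## 6 Proof of Lemma 2

**Lemma 2** [The first step] Let $\bar\lambda=\min(\lambda_{2,1},1)$ and $\delta_p=p^{-1/2}\log^2p$. On an event of high probability determined by $L_0$ and $\mathbf z_1$:

1. $\sigma\bar\lambda/(\lambda_1+2\sigma^2p)\le|r_1|\le\bar\lambda/\sigma$.
2. $\mathbf y_1$ vanishes on $J\setminus\Omega_1$, and $\|\mathbf y_1-\psi_1(\mathbf z_1)\|_\infty\le\delta_p\bar\lambda$. Consequently $\|L_1\|_\infty=O(R_1/\sqrt p)$.
3. After replacing $L_0$ by $-L_0$ if necessary, $r_t>0$, $\mathbf y_t\ge\psi_t(\mathbf z_t)/2$ and $L_t\ge0$ for all $t\ge1$.

*Proof.* Let $K=J\setminus\Omega_1$, so $|K|\ge p/4$. The entries of $\psi_1(\mathbf z_1)$ vanish on $K$ and lie in $[\bar\lambda,2\bar\lambda]$ elsewhere. Given $\mathbf z_1$, the variable $\Gamma_1(0)$ is therefore a centered Gaussian of variance $\Theta(\sigma^2\bar\lambda^2p)$. With high probability,

$$\sigma\bar\lambda\le|\Gamma_1(0)|\le\sigma\bar\lambda\sqrt p\log p,\qquad \|L_0\|_\infty\le2\sigma\sqrt{\log p},\qquad \frac{\sigma^2p}5\le\|L_{0,K}\|^2\le\|L_0\|^2\le2\sigma^2p.$$

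The Lipschitz bound on $\Gamma_1$ gives the lower bound on $|r_1|$.

Set $\bar r=\delta_p\bar\lambda/\|L_0\|_\infty$. For $|r|\le\bar r$ no coordinate of $K$ is clipped, so $\Gamma_1$ has slope at most $-\|L_{0,K}\|^2$ there. As $\bar r\|L_{0,K}\|^2>|\Gamma_1(0)|$, we obtain $|r_1|\le\bar r\le\bar\lambda/\sigma$ and $\|\mathbf x_1\|_\infty\le\delta_p\bar\lambda$.

The function $x\mapsto x+\psi_t(z-x)$ is nondecreasing and 1-Lipschitz. It vanishes when $z=0$ and $|x|\le\lambda_{2,t}$. Together with $L_1=g_1\mathbf y_1$, this proves the second claim.

Negating $L_0$, with the same thresholds and weights, negates every $r_t$ and $L_t$. So assume $r_1>0$. If $L_{t-1}$ is nonnegative and is positive on $I$, then $\Gamma_t(0)>0$. Thus $r_t>0$, $\mathbf x_t\ge0$ and $\mathbf y_t\ge\psi_t(\mathbf z_t)$. The third claim follows by induction, since $L_t$ is then a positive combination of $\mathbf y_1,\dots,\mathbf y_t$. $\square$

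## 7 Proof of Theorem 1

In this section and the next, $\mathbf u=\mathbf 1_I$, so $m=p/\mu\ge\log^{10}p$. Define

$$b_t=\frac1q\sum_{j\in J}L_{t,j},\qquad \phi_t=\arcsin\frac{\|L_{t,I}\|}{R_t},\qquad \varepsilon=\frac1\rho\sqrt{\frac mq},\qquad \kappa=(1-\rho)\varepsilon .$$

Then $\mathrm{EV}_t\le\sin^2\phi_t$ and $\kappa=(1+o(1))(1-\rho)/(\rho\sqrt\mu)$.

*Proof.* We use only that the recursion of Lemma 1 starts from a state satisfying

$$\sqrt m\,\|L_{1,I}\|_\infty=o(R_1),\qquad \log(1/Q_1)\le C\mu^{1/4}.\tag{7.1}$$

Both bounds follow from Lemma 2, the parameter range, and $Q_1=r_1^2\|\mathbf y_1\|^2/(\lambda_1+r_1^2)$. By Lemma 1,

$$H_t\le\log W_t+C\mu^{1/4}.\tag{7.2}$$

**Cancelling the threshold.** Fix $t\ge2$ and abbreviate $L=L_{t-1}$, $R=R_{t-1}$ and $\Delta(v)=F_{t,1}(v)-v$. For $v>0$, Lemma 1 gives

$$\Delta(v)\le\Delta(L_j)+h_t(L_j-v)_+\le\Delta(L_j)+h_t\frac{L_j^2}{4v}.$$

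For $j\in\Omega_t$, the increment of coordinate $j$ is $\Delta(L_j)$. For $j\in J\setminus\Omega_t$, it has absolute value at most $h_t|L_j|$, because $F_{t,0}(0)=0$. Summing the last display over $\Omega_t$ therefore yields

$$F_{t,1}(v)-\frac{b_t}\rho\ \le\ v-\frac{b_{t-1}}\rho+\frac{h_t}{\rho q}\Big(\sum_{j\in J\setminus\Omega_t}|L_j|+\frac{R^2}{4|v|}\Big).\tag{7.3}$$

For $v<0$, the same argument gives the reverse inequality with the last term negated. The threshold enters (7.3) only through $h_t$.

The vector $L_{t-1}$ is independent of $\Omega_t$. By Lemma 3 (Section 12) and a union bound, with high probability,

$$\sum_{j\in J\setminus\Omega_t}|L_{t-1,j}|\le(1-\rho+p^{-1/8})\sqrt q\,R_{t-1}\cos\phi_{t-1}\tag{7.4}$$

for all $2\le t\le N=\exp(p^{2/3})$.

**A potential that tracks the angle.** Fix $i_0\in I$, and set

$$\alpha_t=L_{t,i_0},\qquad P_t=\max\Big\{\sqrt\varepsilon,\ \frac{\sqrt m\,|\alpha_t-b_t/\rho|}{R_t}\Big\}.$$

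All coordinates in $I$ are updated by the same 1-Lipschitz map, so they differ by at most $2\|L_{1,I}\|_\infty$ at all times. Also $\sqrt m\,|b_t|/\rho\le\varepsilon R_t$. By (7.1) and $R_t\ge R_1$,

$$P_t=\sin\phi_t+o(1),\qquad P_1=o(1).\tag{7.5}$$

Let $v_\pm=b_{t-1}/\rho\pm P_{t-1}R/\sqrt m$. Then $v_-\le\alpha_{t-1}\le v_+$, so monotonicity gives $F_{t,1}(v_-)\le\alpha_t\le F_{t,1}(v_+)$. Moreover,

$$\pm\sqrt m\,v_\pm\ge(\sqrt\varepsilon-\varepsilon)R\ge\sqrt\varepsilon R/2.$$

Apply (7.3) at $v_+$ and its reverse at $v_-$. Using (7.4) and $R_t\ge R$, we obtain for $t\le N$

$$\begin{aligned}P_t&\le P_{t-1}+h_t\varepsilon\big[(1-\rho+p^{-1/8})\cos\phi_{t-1}+\sqrt\varepsilon\big]\\&=P_{t-1}+\kappa h_t\,(\cos\phi_{t-1}+o(1)).\end{aligned}\tag{7.6}$$

**Summing the increments.** Let $T'$ be the first time at which $\phi_t\ge\theta$, so $2\le T'\le T(\theta)$. If $T'>N$, the theorem follows from $W_t\ge t$.

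Otherwise $\cos\phi_{t-1}\ge\cos\theta>0$ for $2\le t\le T'$. For these $t$, (7.5) and (7.6) give $\sqrt{1-P_t^2}\ge\cos\phi_{t-1}-o(1)$. By the mean value theorem,

$$\arcsin P_t-\arcsin P_{t-1}\le(1+o(1))\,\kappa h_t.$$

Summing gives $\theta-o(1)\le(1+o(1))\kappa H_{T'}$. Now (7.2) completes the proof. $\square$

## 8 Proof of Theorem 2

*Proof.* Theorem 1 gives the lower bound. For the upper bound, condition on the event of Lemma 2 and take $L_t\ge0$. Put $\lambda=1/p$, $\Lambda=\log p$ and $\omega_t=\nu_t/W_t$.

Let $t_1$ be the last time with $\log W_t\le2/\kappa$. Then $t_1>t_0$ and $\kappa\log W_{t_1}=2-o(1)$. We consider only $t\le t_1$, and note that $\sum_{t=2}^{t_1}\omega_t\le\log W_{t_1}\le p$.

**Step 1: bounds valid on every sample path.** Lemma 2 gives $\lambda_1\le r_1^2\le\lambda^2$. Hence $R_1\ge1$, $Q_1\ge c/p$, and $H_t\le\log W_t+O(\Lambda)$.

Since $g_t>0$, we have $F_{t,0}\le F_{t,1}$. Thus $\|L_t\|_\infty-\min_{i\in I}L_{t,i}$ is nonincreasing. It is $o(R_1/\sqrt p)$ at $t=1$, so

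$$\min_{i\in I}L_{t,i}\ge\frac{R_t}{2\sqrt p},\qquad \sqrt{\mathrm{EV}_t}=\sin\phi_t+o(1).$$

For $t\ge2$ it follows that $\Gamma_t(0)\ge\lambda R_{t-1}/(2\sqrt p)$. The Lipschitz bound then gives $\|\mathbf x_t\|\ge\lambda/(4\sqrt p)$. By Lemma 1,

$$Q_t\ge Q_{t-1}+\nu_t\|\mathbf x_t\|^2\ge\frac{W_t}{16p^3},\qquad h_t\le p^6\omega_t,\qquad g_t\lambda\le4\sqrt p\,h_tR_{t-1},$$

and $R_t^2\le R_{t-1}^2(1+2\lambda_1h_t+16p^2h_t^2)$.

For $t>t_0$ we have $h_t\le p^{-14}$. Therefore $R_t=(1+o(1))R$, where now $R=R_{t_0}$. Since $A_t/A_{t-1}=1/(1-h_t)$ and $A_t=Q_t/R_t^2$,

$$(1+o(1))\sum_{s=t_0+1}^th_s\ \ge\ \log W_t-O(\Lambda).\tag{8.1}$$

**Step 2: the basis is spread out at time $t_0$.** Each coordinate increases by at most $g_t\lambda$ in step $t$. By the second claim of Lemma 1,

$$b_t-b_{t-1}\ge\rho g_t\lambda-h_tb_{t-1}.$$

Summing, and using $0\le b_t\le R/\sqrt q$ for $t\le t_0$, gives $\rho\sum_{t=2}^{t_0}g_t\lambda\le(1+H_{t_0})R/\sqrt q$. Thus $\|L_{t_0}\|_\infty\le C\Lambda R/\sqrt q$.

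From now on we use the rescaled quantities

$$\ell_t=\frac{\sqrt q}RL_t,\qquad s_t=\frac{Rr_t}{\lambda\sqrt q},\qquad\gamma_t=\frac{\sqrt q}Rg_t\lambda,\qquad M_t=\max_{j\in J}\ell_{t,j}.$$

They satisfy $\mathbf x_t=\lambda s_t\ell_{t-1}$, $h_t=\gamma_ts_t$, $\gamma_t\le5p^7\omega_t$ and $\|\ell_{t_0}\|_\infty\le C\Lambda$.

Let $\tau$ be the first $t\ge t_0$ at which one of the following occurs:

- (a) $\mathrm{EV}_t\ge\sin^2\theta$;
- (b) $M_t>M_{t_0}+1$;
- (c) $t=t_1$.

**Step 3: the coefficient is nearly determined by the past.** Fix $t_0<t\le\tau$. Write $\ell=\ell_{t-1}$, and let $\langle\cdot\rangle$ denote an average over $J$. Since (a) and (b) have not yet occurred, $c\le\langle\ell^2\rangle\le2$ and $\langle\ell\rangle\ge c/\Lambda$. Also

$$\iota\triangleq\frac1q\sum_{i\in I}\ell_i\le2\sqrt{m/q}=o(\langle\ell\rangle).$$

The concave function $\Phi(s)=\langle\ell\min(s\ell,1)\rangle$ increases from $0$ to $\langle\ell\rangle$. As $\rho<1/2$, there is a unique $\bar s_t$ with

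$$(1-\rho)\Phi(\bar s_t)=\rho\langle\ell\rangle+\iota,\tag{8.2}$$

and $\Phi(\bar s_t)\le(1-c)\langle\ell\rangle$. The inequalities $\langle\ell\rangle-1/(4s)\le\Phi(s)\le2s$ show that $c/\Lambda\le\bar s_t\le C\Lambda$.

Let $\eta=\Lambda^4/\sqrt q$, and suppose $|s/\bar s_t-1|\le\eta$. Then $\Phi(s)\le(1+\eta)\Phi(\bar s_t)$, so the right derivative satisfies

$$\Phi'(s)=\langle\ell^2\mathbf 1_{s\ell<1}\rangle\ge\langle\ell\,\mathbf 1_{s\ell<1}\rangle^2\ge(\langle\ell\rangle-\Phi(s))^2\ge c/\Lambda^2.$$

For such $s$ we have $\lambda s\|\ell\|_\infty<1/2$, so all coordinates in $I\cup\Omega_t$ are clipped. At $r=\lambda s\sqrt q/R$,

$$\frac{\Gamma_t(r)}{\lambda R\sqrt q}=\iota+\frac1q\sum_{j\in\Omega_t}\ell_j-\frac1q\sum_{j\in J\setminus\Omega_t}\ell_j\min(s\ell_j,1)-\frac{\lambda_1s}{R^2}.$$

Its conditional mean is $(1-\rho)(\Phi(\bar s_t)-\Phi(s))-\lambda_1s/R^2$. At $s=(1\mp\eta)\bar s_t$, this mean has sign $\pm$ and magnitude at least $c\Lambda/\sqrt q$.

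Call step $t$ *good* if $|s_t/\bar s_t-1|\le\eta$. By Lemma 3 and the monotonicity of $\Gamma_t$, a step is bad with conditional probability at most $e^{-c\Lambda^2}$.

Let $\bar\gamma_t$ and $\bar h_t=\bar\gamma_t\bar s_t<1$ be the values that $\gamma_t$ and $h_t$ would take if $s_t=\bar s_t$. They depend only on the past. On good steps they agree with $\gamma_t$ and $h_t$ up to factors $1+O(\eta)$. A good outcome is always possible, so $\bar\gamma_t=O(p^7\omega_t)$.

By Markov's inequality, $\sum_{t\text{ bad}}\omega_t\le p^{-9}$ with high probability. Bad steps then contribute $O(p^{-2})$ in total to each coordinate of $\ell_t$, to $\sum\bar\gamma_t$ and to $\sum h_t$.

**Step 4: the motion of the coordinates.** Let $S_t=\sum_{s=t_0+1}^t\bar\gamma_s$. On a good step, each coordinate in $I$ increases by $\gamma_t$. Hence $\ell_{t,i}=(1+O(\eta))S_t+O(\Lambda)$ for $i\in I$, and

$$S_t=O(\sqrt\mu),\qquad a_t\triangleq\sqrt{m/q}\,S_t=\sin\phi_t+o(1).\tag{8.3}$$

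For $j\in J$, the increment on a good step is $\bar\gamma_t(\xi_{t,j}+O(\eta))$. Here $\xi_{t,j}=1$ if $j\in\Omega_t$, and $\xi_{t,j}=-\min(\bar s_t\ell_{t-1,j},1)$ otherwise.

Consider the martingale $\sum\bar\gamma_t(\xi_{t,j}-\mathbb E[\xi_{t,j}\mid\text{past}])$, stopped at $\tau$. Its variance is at most $Cp^{14}\sum_{t_0<t\le t_1}\omega_t^2\le Cp^{-5}$. By Doob's inequality and a union bound, with high probability all $q$ of these martingales stay within $1/p$ of zero.

Subtract the martingale and the errors from bad steps. This gives $\tilde\ell_{t,j}=\ell_{t,j}+O(1/p)$ satisfying

$$\tilde\ell_{t,j}=\tilde\ell_{t-1,j}+\bar\gamma_t\big[\rho-(1-\rho)\min(\bar s_t\tilde\ell_{t-1,j},1)+O(\eta)\big].$$

Apart from the error term, this is the same nondecreasing map for every $j$, because $\bar h_t<1$. Taking the maximum over $j$ and summing,

$$M_t=M_{t_0}-\sum_{s=t_0+1}^t\bar\gamma_sd_s+O(\eta S_t+1/p),\qquad d_t\triangleq(1-\rho)\min(\bar s_tM_{t-1},1)-\rho.$$

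We have $d_t\ge0$ by (8.2), since $\Phi(\bar s_t)\le\langle\ell\rangle\min(\bar s_tM_{t-1},1)$. Also $\eta S_t=O(\Lambda^4/\sqrt m)=o(1)$. So (b) does not occur. As $M_\tau\ge0$,

$$\sum_{t=t_0+1}^\tau\bar\gamma_td_t\le C\Lambda.\tag{8.4}$$

**Step 5: the angular speed.** We claim that

$$(1-\rho)\,\bar s_t\langle\ell_{t-1}^2\rangle^{1/2}\le\rho+C\Lambda d_t.$$

If $\bar s_tM_{t-1}\le1$, the left side is at most $(1-\rho)\bar s_tM_{t-1}=\rho+d_t$. Otherwise $d_t=1-2\rho$, and the left side is $O(\Lambda)$. Multiplying the claim by $\varepsilon\bar\gamma_t$ gives

$$\kappa\bar h_t\langle\ell_{t-1}^2\rangle^{1/2}\le a_t-a_{t-1}+C\Lambda\varepsilon\bar\gamma_td_t.$$

By (8.3), $\langle\ell_{t-1}^2\rangle=1-a_{t-1}^2+o(1)$. The increments of $a_t$ are $o(1)$, so $a_t\le\sin\theta+o(1)$ up to and including time $\tau$. Divide by $\langle\ell_{t-1}^2\rangle^{1/2}$, use the convexity of $\arcsin$ on $[0,1)$, and sum. With (8.4), we obtain

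$$\kappa\sum_{t=t_0+1}^\tau\bar h_t\le(1+o(1))\arcsin a_\tau+O(\Lambda^2\varepsilon)\le\theta+o(1).$$

By Step 3, the same bound holds for $\kappa\sum h_t$. Then (8.1) gives $\kappa\log W_\tau\le\theta+o(1)$. This excludes (c), because $\theta<\pi/2<2$. Hence (a) occurs and $T(\theta)\le\tau$. $\square$

## 9 Proof of Theorem 3

*Proof.* Work on the event of Lemma 2, with $L_t\ge0$. Let $\beta_t\in[0,\pi/2]$ be the angle between $L_t$ and $\mathbf u$.

**The threshold causes a bias.** By Lemmas 1 and 2, every $\mathbf y_s$ is nonnegative, with $\|\mathbf y_{s,J}\|_1\ge\rho q\bar\lambda/2$ and $\|\mathbf y_s\|_1\le6p$. Since $L_t$ is a positive combination of these vectors, $\|L_{t,J}\|_1\ge c\bar\lambda\|L_t\|_1$. On the other hand,

$$\|L_{t,J}\|_1\le\sqrt q\,R_t\sin\beta_t,\qquad \|L_t\|_1\ge\tfrac12\langle L_t,\mathbf u\rangle\ge\tfrac12\sqrt m\,R_t\cos\beta_t.$$

Thus $\tan\beta_t\ge c\bar\lambda$. Since $\bar\lambda\le1$, after decreasing $c$ we have

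$$\sin\beta_t\ge c\bar\lambda.\tag{9.1}$$

This proves the theorem when $\lambda_2\ge1/2$. Assume from now on that $\lambda_2<1/2$.

**A small threshold hides the shape of the signal.** For $i\in I$, we have $w_{s,i}=\lambda_2$ unless $x_{s,i}>1/2$. In the latter case, $|w_{s,i}-\lambda_2|\le2\lambda_2\le4\lambda_2x_{s,i}$. So step $s\ge2$ changes the distance from $L_{s,I}$ to $\mathbb R\mathbf 1_I$ by at most $4\lambda_2h_sR_{s-1}$, and changes it only if $\|\mathbf x_s\|>1/2$.

At the first such step, Lemma 1 gives $Q_s\ge1/4$. The sum of $h_s$ over all such steps up to time $t$ is therefore at most $1+\log(4Q_t)\le C\log(pt)$. The initial distance is $o(R_1)$ by Lemma 2. Consequently,

$$\operatorname{dist}(L_{t,I}/R_t,\ \mathbb R\mathbf 1_I)\le o(1)+C\lambda_2\log(pt).$$

The triangle inequality now gives

$$\delta\le\sqrt2\sin\beta_t+o(1)+C\lambda_2\log(pt).$$

By (9.1), $\lambda_2\le C\sin\beta_t$. Hence $\delta/2\le C\log(pt)\sin\beta_t$ for large $p$. $\square$

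## 10 Proof of Theorem 4

*Proof.* Fix $\rho<\rho'<\rho''<1/2$. Let $G$ be a $q\times n$ matrix of independent Bernoulli$(\rho')$ entries, with rows indexed by $J$. With high probability, every column has at least $\rho q$ ones and every row mean $\rho_j$ is at most $\rho''$. By symmetry, we can couple the stream with $G$ so that, on this event, $\Omega_t$ lies in the support of column $t$.

Let $D$ vanish on the rows in $I$, and put

$$D_{jt}=\frac{G_{jt}-\rho_j}{\sqrt p\,(1-\rho_j)}\qquad(j\in J).$$

Then $\mathbf u^TD=0$ and $D\mathbf 1=\mathbf 0$. Centering the rows of $G-\rho'\mathbf 1\mathbf 1^T$ is multiplication by an orthogonal projection. Lemma 4 therefore gives, with high probability,

$$\|D\|_{\rm op}\le\frac{\sqrt q+C\sqrt n}{2(1-\rho'')\sqrt p}<1,$$

provided that $n\le cp$ with $c$ small enough.

Set $\hat{\mathbf u}=\mathbf u/\|\mathbf u\|$, $\mathbf v=\mathbf 1/\sqrt n$ and $Y=\hat{\mathbf u}\mathbf v^T+D$. Where $G_{jt}=1$, we have $Y_{jt}=p^{-1/2}$. All other entries have absolute value strictly less than $p^{-1/2}$, because $\rho_j<1/2$ and $n>\mu$.

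Let $X_0=\mathbf u\mathbf 1^T$. For a perturbation $E$, write $E_\perp=(\mathrm{Id}-\hat{\mathbf u}\hat{\mathbf u}^T)E(\mathrm{Id}-\mathbf v\mathbf v^T)$. The subgradient inequalities give

$$\|X_0+E\|_*\ge\|X_0\|_*+\langle Y,E\rangle+(1-\|D\|_{\rm op})\|E_\perp\|_*,$$

$$p^{-1/2}\|Z-X_0-E\|_1\ge p^{-1/2}\|Z-X_0\|_1-\langle Y,E\rangle.$$

Thus $X_0$ is optimal. If $X_0+E$ is also optimal, then $E_\perp=0$ and $E$ vanishes outside the support of $G$. It follows that $E=E\mathbf v\mathbf v^T$, so the rows of $E$ are constant. Each row has a zero entry, and hence $E=0$. $\square$

## 11 Extension to Higher Rank

Rank can take the place of coherence. Let $p=2km$, and split the coordinates into blocks $I_1,\dots,I_k$ of size $m$ and a set $J$ of size $p/2$. Each sample is $\mathbf 1_{I_a}$ for an independent uniform $a$, with $\mathbf 1_{\Omega_t}$ added when $a=1$. The projector $\Pi$ onto the signal subspace has coherence $(p/k)\max_i\Pi_{ii}=2$.

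Run the $k$-column version of Algorithm 3.1 with equal weights, using $A_t=A_{t-1}+\mathbf r_t\mathbf r_t^T$, $B_t=B_{t-1}+\mathbf y_t\mathbf r_t^T$ and $L_t=B_tA_t^{-1}$. Use the warm start $A_0=\lambda_1\mathrm{Id}$, $B_0=\lambda_1L_0$. Let columns $2,\dots,k$ of $L_0$ be the correct vectors $\mathbf 1_{I_a}$. Let the first column have independent $N(0,1)$ entries on $I_1\cup J$ and vanish elsewhere.

**Corollary 1** [Rank $k$, structured start] Suppose $\log^{10}p\le k\le c\sqrt p$ and $|\log\lambda_1|\le k^{1/4}$. For every threshold schedule, with high probability, this run needs at least

$$\exp\Big((1-o(1))\frac\rho{1-\rho}\,\theta\sqrt k\Big)$$

samples to bring the largest principal angle with the signal subspace down to $\pi/2-\theta$. PCP is exact from $4k^2$ samples with high probability.

*Proof.* By induction, the columns remain supported on the disjoint sets $I_1\cup J,I_2,\dots,I_k$. Indeed, the coefficient problem separates over these sets, so a sample of type $a$ changes only column $a$, and $A_t$ stays diagonal.

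The first column thus follows the one-column recursion on a stream of coherence $k+1$. Because of the warm start, Lemma 1 applies from the first step. The Gaussian initial state satisfies (7.1) with high probability. The proof of Theorem 1 now bounds the time needed to approach $\mathbf 1_{I_1}$.

Among $4k^2$ samples, every type appears more than $2k=p/m$ times with high probability. Repeat the proof of Theorem 4 with $Y=\sum_a m^{-1/2}\mathbf 1_{I_a}\mathbf v_a^T+D$. Here $\mathbf v_a$ is the normalized indicator of the samples of type $a$, and $D$ is built on the samples of type 1. $\square$

## 12 Technical Lemmas

**Lemma 3** [Consequence of Hoeffding (1963)] Let $\Omega$ be a uniform subset of $J$ of size $\rho q$. For nonzero $\mathbf v\in\mathbb R^J$ and $a>0$,

$$\mathbb P\Big(\Big|\sum_{j\in\Omega}v_j-\rho\sum_{j\in J}v_j\Big|\ge a\Big)\le2(q+1)\exp(-2a^2/\|\mathbf v\|^2).$$

*Proof.* Apply Hoeffding's inequality to independent Bernoulli$(\rho)$ indicators, and condition on their sum being $\rho q$. This value is a mode of the sum, so it has probability at least $1/(q+1)$. $\square$

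**Lemma 4** [Vershynin (2010), Theorem 5.39] Let $X$ be a $q\times n$ matrix with independent isotropic sub-Gaussian rows. For $a\ge0$, with probability at least $1-2e^{-ca^2}$,

$$\|X\|_{\rm op}\le\sqrt q+C\sqrt n+a.$$

The constants depend only on the largest sub-Gaussian norm of a row.

Section 10 uses this with $X=(G-\rho'\mathbf 1\mathbf 1^T)/\sqrt{\rho'(1-\rho')}$ and $a=\sqrt n$.

## 13 Conclusions

On the rank-one stream of Theorem 1, the best sample complexity of equally weighted OR-PCA is exponential in $\sqrt\mu$, with an exactly determined constant. Scheduling the threshold does not improve that constant, whereas forgetting gives a polynomial bound.

The obstacle lies in this algorithm: a running coordinatewise minimum recovers $\mathbf u$ from (3.1) with $O(\log p)$ samples and $O(p)$ memory. Our results do not cover a basis wider than the true rank, higher rank from an unstructured start, or corruptions with independent symmetric signs.
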